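# The Existence of Exact Flag-Algebra Certificates Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flag-algebra certificate proves a density inequality by writing it as a sum of averaged squares and a non-negative combination of graphs on $N$ vertices. For each $N$, the existence of a certificate is decidable. We prove that the existence of a certificate for some $N$ is undecidable, even for inequalities known to be true and sharp.

We construct one graph $F$ and one real algebraic number $c$. From each Turing machine we compute a finite family $\mathcal H$ of forbidden subgraphs with $\pi(F;\mathcal H)=c$, such that this bound has a certificate if and only if the machine halts. All these families have the same graph limits, and hence the same ensemble semantics in the sense of Jeong, Park, Hyun, Oum, and Yang.

We also prove undecidability when the forbidden family is any fixed finite set of non-bipartite graphs, possibly empty, and the input is a valid, sharp linear inequality with rational coefficients. In neither setting does a computable function of the input bound the least $N$.

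## 1 Introduction

A basic problem of extremal graph theory is to maximize the density of one graph while excluding others. For a graph $F$ and a finite family $\mathcal H$, let $\mathrm{ex}(n,F;\mathcal H)$ be the largest number of induced copies of $F$ in an $n$-vertex graph that has no member of $\mathcal H$ as a subgraph. The corresponding *Turán density* is
$$\pi(F;\mathcal H):=\lim_{n\to\infty}\mathrm{ex}(n,F;\mathcal H)\Big/\binom{n}{|V(F)|}.$$

Razborov's flag algebras [14] prove upper bounds on such densities through finite *certificates*, found by semidefinite programming over the graphs of a chosen *host size* $N$. Mantel's theorem has a certificate with $N=3$, and the Erdős pentagon theorem has one with $N=5$. Jeong, Park, Hyun, Oum, and Yang [9] recently formalized the method in Lean, together with a tactic that checks certificates.

Checking a certificate is a finite task, but the search for one has no evident stopping point. When it fails, one increases $N$ and tries again. A bound with positive slack is always reached in this way [12]. For a sharp bound, one would like to know whether the search will succeed, and how large $N$ must be.

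Hatami and Norine [7] showed that the *truth* of a linear density inequality is undecidable. It follows that some true inequalities have no certificate. Their theorem leaves open whether one can recognize those that do. We show that one cannot.

**One bound, one semantics.** Our main theorem keeps the extremal problem fixed. The target $F$, the value $c=\pi(F;\mathcal H)$, and the set of admissible graph limits are the same in every instance. The finite families $\mathcal H$ differ only in the circumstances under which they permit one exceptional edge. Every bound $c+\varepsilon$ has a certificate at one fixed host size, so the semidefinite programs of that size all have infimum $c$. Nevertheless, no algorithm decides whether $c$ itself has a certificate at any host size.

This result starts from a distinction drawn in [9]. The standard semantics of a forbidden family takes every admissible flag into account. The *ensemble semantics* uses only randomly labeled limits, and it yields the same density bounds. We show that within a single ensemble semantics, the existence of a certificate for a single bound is already as hard as the halting problem.

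**Contributions.** We prove the following.

- There are a fixed graph $F$ and a fixed real algebraic number $c$ for which it is undecidable, given a finite family $\mathcal H$ with $\pi(F;\mathcal H)=c$, whether this bound has a certificate (Theorem 5.1).
- For every fixed finite family of non-bipartite graphs, it is undecidable whether a valid, sharp linear inequality with rational coefficients has a certificate. This covers all graphs and triangle-free graphs, and it holds for both real and rational certificates (Theorem 6.1).
- In both settings, the least host size of a certificate has no computable upper bound (Corollary 6.2).

**Organization.** Section 2 recalls certificates and sets up a calculus for them. Section 3 proves that a problem about regular bipartite kernels is undecidable. Section 4 constructs a certified Turán-type bound whose extremal limits carry these kernels. Sections 5 and 6 prove the two main theorems. Section 7 lists open questions, Section 8 discusses related work, and Section 9 concludes.

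## 2 Background: Flag Algebras and Certificates

### 2.1 Limits and Certificates

Let $\mathcal K$ be the class of $\mathcal H$-free graphs. We write $\mathcal A^\sigma$ for its flag algebra of type $\sigma$, and $[\![\cdot]\!]_\sigma$ for the downward operator [14]. A formal linear combination of graphs can be read *over* any class by setting the graphs outside the class to zero.

For a graphon $W$, let $G(N,W)$ be the $W$-random graph on $N$ vertices. A *limit of $\mathcal K$* is a graphon whose samples lie in $\mathcal K$ almost surely. These graphons represent the positive homomorphisms on $\mathcal A^\emptyset$. Every growing sequence in $\mathcal K$ has a subsequence converging to one of them, and the same holds for vertex-colored graphs; see [11]. We write $f(W)$ for the value of $f\in\mathcal A^\emptyset$ at $W$.

**Definition 2.1 (Certificate).** A *certificate* of host size $N$ for $f$ over $\mathcal K$ is an identity
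$$f=\sum_t[\![v_t^\top Q_tv_t]\!]_{\sigma_t}+r\qquad\text{in }\mathcal A^\emptyset .$$
Here $v_t$ is a vector of $\sigma_t$-flags, $Q_t$ is a real positive semidefinite matrix, and $r$ is a non-negative combination of graphs. All terms, including the products, involve at most $N$ vertices. The certificate is *rational* if all its coefficients are rational.

Rational certificates are the ones checked in [9].

### 2.2 Calculating with Certificates

It is convenient to treat all types of a given size together. An *expression* in the vertices $v=(v_1,\dots,v_k)$ is an element of $\prod_{|\sigma|=k}\mathcal A^\sigma$. It can be written as $\mathbb E_w h(v,w)$, where $h$ is a real function of the labeled graph induced by the distinct vertices $v,w$. Products use disjoint averaged vertices, and averaging over a further vertex is a downward operator. If $h$ is the indicator of an event, we call the expression the *probability* of that event.

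Write $f\succeq0$ if $f$ is a finite sum of expressions $\mathbb E_w\,g(v,w)^2$. Write $f\succeq g$ if $f-g\succeq0$. The following rules also hold for vertex-colored graphs.

1. The relation $f\succeq0$ is preserved by sums, products, averaging, and the addition of unused vertices.
2. If $h\ge0$ on all graphs of $\mathcal K$, then $\mathbb E_wh=\mathbb E_w(\sqrt h)^2\succeq0$. Thus probabilities obey monotonicity and the union bound with respect to $\preceq$.
3. An element $f\in\mathcal A^\emptyset$ has a certificate if and only if $f\succeq0$. Indeed, a positive semidefinite form is a sum of squares, and the remainder is covered by rule 2.
4. If $a_1,\dots,a_n\succeq0$, then $\prod_i a_i\preceq(\sum_ia_i/n)^n$. As in Hurwitz's proof of the AM–GM inequality, the difference is a sum of squares $(a_i-a_j)^2$ multiplied by polynomials with non-negative coefficients.
5. If a binary form $q$ is non-negative on $[0,\infty)^2$ and $a,a'\succeq0$, then $q(a,a')\succeq0$. Such a form is a product of linear forms with non-negative coefficients and positive semidefinite quadratic forms.

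### 2.3 Changing the Class

The first of the following lemmas is well known; compare [12].

**Lemma 2.2.** *If $f(W)>0$ for every limit $W$ of $\mathcal K$, then $f$ has a certificate over $\mathcal K$. It can be taken rational if $f$ is rational.*

*Proof.* The coefficient of $G$ in the expansion of $f$ at size $N$ is the value of $f$ on $G$. If negative coefficients occurred for arbitrarily large $N$, a subsequence of the corresponding graphs would converge to a limit with $f(W)\le0$. ∎

**Lemma 2.3.** *Suppose $f$ has a certificate of host size $N$ over $\mathcal K$. Let $D$ be the sum of the $N$-vertex graphs outside $\mathcal K$. Then there is $C\geq0$ such that $f+CD\succeq0$ over every class.*

*Proof.* Read the certificate over the class of all graphs. At size $N$, its two sides differ only on graphs outside $\mathcal K$. ∎

**Lemma 2.4.** *Suppose $f$ has a certificate over $\mathcal K_0$ and is positive at every limit of $\mathcal K_1$. Then $f$ has a certificate over $\mathcal K_0\cup\mathcal K_1$.*

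*Proof.* Take $C,D$ from Lemma 2.3 for $\mathcal K_0$. By compactness and Lemma 2.2, $f-\eta$ has a certificate over $\mathcal K_1$ for some $\eta>0$. Let $C',D'$ be the corresponding data.

Over the union we have $DD'=0$, so $Df\succeq\eta D$. Since $0\preceq D\preceq1$,
$$f=(1-D)^tf+\sum_{i<t}(1-D)^iDf\;\succeq\;(\eta t-C)\,D(1-D)^t .$$
Take an integer $t\ge C/\eta$. ∎

## 3 Balanced Arrays

**Definition 3.1 (Balanced array).** Fix $b\ge1$. The elements of $\mathbb F_2^b$ are called *addresses*. Two addresses are *opposite* if their first coordinates differ.

A *balanced array* consists of a probability space $A_\tau$ for each address $\tau$, and a measurable kernel $A_\tau\times A_\upsilon\to[0,1]$ for each unordered opposite pair. Almost every row integral and column integral of every kernel must equal $1/2$.

A *pattern* is a finite graph with an address on each vertex, such that adjacent vertices have opposite addresses. An array *avoids* a pattern if the homomorphism density of the pattern is zero, where each vertex is sampled from the space with its address.

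**Theorem 3.2.** *There are an integer $b$ and an algorithm that computes from a Turing machine $M$ a finite set $\mathcal P_M$ of patterns, invariant under translation of addresses, with the following property. Some balanced array avoids $\mathcal P_M$ if and only if $M$ does not halt.*

We use Berger's theorem [1], with the usual encoding of tiles by binary blocks. From $M$ one can compute an integer $h$ and a set $\mathcal B$ of binary $h\times h$ matrices such that $M$ does not halt if and only if some $\omega:\mathbb N^2\to\mathbb F_2$ has no consecutive $h\times h$ block in $\mathcal B$.

### 3.1 Frames

We first work with vertex colors and one-sided degree conditions. A *frame* consists of:

- finitely many *parts*, each declared left or right;
- *arcs* $Q\to P$ between parts on opposite sides, at most one for each unordered pair;
- for each part, finitely many *colors* with positive dyadic rational masses summing to one.

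A *realization* makes each part a probability space, partitioned into colors of the prescribed masses. It also gives each arc $Q\to P$ a kernel $W:Q\times P\to[0,1]$ with
$$\int_PW(q,p)\,dp\ge\tfrac12\qquad\text{for almost every }q\in Q. \tag{1}$$
Avoidance of a colored graph whose edges lie over arcs is defined as for patterns.

**Lemma 3.3.** *There is a fixed frame for which one can compute from $M$ a finite set $\mathcal G_M$ of colored graphs such that some realization avoids $\mathcal G_M$ if and only if $M$ does not halt.*

The proof forces two infinite paths, which index the rows and columns of $\omega$. Each path vertex has an available set of mass exactly $1/2$, but it must miss a positive portion of that set. To satisfy (1), it needs a successor.

### 3.2 Proof of Lemma 3.3

**The frame.** Take parts $P_0,\dots,P_3$, indexed modulo $4$ and alternating in side, with arcs $P_i\to P_{i+1}$. The part $P_i$ consists of a *filler* of mass $3/8$ and five classes $C_j$ of mass $1/8$, where $j\in\mathbb Z_{20}$ and $j\equiv i\pmod4$. For an integer $j$, define

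| $j\bmod5$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $d(j)$ | 16 | 12 | 8 | 4 | 4 |
| $w(j)$ | 3 | 6 | 6 | 6 | 2 |

Put $\gamma=63/64$ and $\lambda_j=2^{-12}w(j)\gamma^j$. For $0\le j<20$, the class $C_j$ contains a *seed* $S_j$ of mass $\lambda_j$. Each filler, each $S_j$, and each $C_j\setminus S_j$ is divided into two colors of equal mass, distinguished by a *sign* in $\mathbb F_2$.

Add a primed copy of all these parts with the sides reversed, and one more arc $P_0\to P_0'$.

**The forbidden graphs.** A *forward path* is a path through successive classes $C_i,C_{i+1},\dots$. In both copies we forbid the following, with all compatible colorings. Here $d=d(j)$.

- **(R1)** An edge from $C_{j-1}$ to a class in $P_j$ other than $C_j$ and $C_{j-d}$. Edges to the filler are allowed.
- **(R2)** A forward path with $d$ vertices, from $C_{j-d}$ to $C_{j-1}$, whose ends are adjacent.
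- **(R3)** For $1\le j<20$, an edge from $S_{j-1}$ to $C_j\setminus S_j$. If $j<d$, we also forbid an edge from $S_{j-1}$ to $S_{j-d+20}$.

We further forbid the following.

- **(T1)** A forward path with five vertices, from $C_0$ to $C_4$, whose ends have a common neighbor in $P_0'$.
- **(T2)** For $B\in\mathcal B$, forward paths $v_0\dots v_{20h}$ and $v_0'\dots v_{20h}'$ starting in $C_0$ and $C_0'$, together with the edges $v_{20k+4e}v'_{20l}$ for $0\le k,l<h$. Here $e\in\{0,1\}$ is $B(k,l)+\operatorname{sign}(v'_{20l})$ modulo $2$.

**A realization gives a tiling.** Sample a sequence of independent points from each part, and join them at random according to the kernels. Almost surely the resulting graph contains no member of $\mathcal G_M$. Moreover, every set defined by a color and by adjacencies and non-adjacencies to finitely many vertices of other parts has a density in its part, and is empty if that density is zero. Condition (1) holds for these densities.

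We construct a forward path $v_0v_1\dots$ with $v_j\in S_j$ for $j<20$. Start with any $v_0\in S_0$, and suppose $v_0,\dots,v_{j-1}$ have been chosen.

The vertex $v_{j-1}$ misses a subset of $C_{j-d}$ of positive density. If $j<d$, this follows from (R3). Otherwise, (R2) shows that it misses all neighbors of $v_{j-d+1}$ in $C_{j-d}$. This set contains $v_{j-d}$, so it has positive density.

The filler and $C_{j-d}$ have total mass $1/2$. By (1) and (R1), $v_{j-1}$ therefore has infinitely many neighbors in $C_j$. Choose a new one as $v_j$. By (R3), it lies in $S_j$ if $j<20$.

Construct $v_0'v_1'\dots$ in the same way. By (T1) and (1), the neighborhoods of $v_{20k}$ and $v_{20k+4}$ partition $P_0'$. Hence exactly one $e\in\{0,1\}$ satisfies $v_{20k+4e}\sim v'_{20l}$. Put $\omega(k,l)=e+\operatorname{sign}(v'_{20l})$. By (T2), $\omega$ avoids $\mathcal B$.

**A tiling gives a realization.** Suppose $\omega$ avoids $\mathcal B$. Since $\sum_{j\ge0}\lambda_j\le3/32<1/8$, we can choose disjoint *levels* $L_j\subseteq C_j$ of mass $\lambda_j$ for all $j\ge0$. We take $L_j=S_j$ for $j<20$, and let the sign divide every level equally.

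*Link* $u\in L_{j-1}$ to $v\in L_j$ if $j\equiv0,4\pmod5$ or if $u$ and $v$ have the same sign. Join a vertex of $C_{j-1}$ to:

- the filler of $P_j$;
- its linked vertices in $C_j$;
- every vertex of $C_{j-d}$, except where this would close a path of links as in (R2) or violate (R3).

Join every filler vertex to all of the next part. The only edges between consecutive classes are links. Thus every forward path runs through consecutive levels, and (R1)–(R3) are avoided.

Condition (1) is clear outside the levels. For a vertex in $L_{j-1}$, we compare the mass gained through links with the mass excluded from $C_{j-d}$, in units of $2^{-12}$.

- If $j\not\equiv4\pmod5$, the gain is $3\gamma^j$. Since $j-d\equiv4\pmod5$, the loss is at most $2\gamma^{j-d}$. This includes the case $j<d$, because $\lambda_{j-d+20}\le\lambda_{j-d}$.
- If $j\equiv4\pmod5$, the gain is $2\gamma^j$. The three preceding links preserve signs, so only half of $L_{j-4}$ is excluded. The loss is $\frac32\gamma^{j-4}$.

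As $\gamma^{16}\ge3/4$, the gain covers the loss in both cases. Build the primed copy identically.

Finally, for $e\in\{0,1\}$, join $L_{20k+4e}$ to the vertices of sign $e+\omega(k,l)$ in each $L'_{20l}$, and to the vertices of sign $e$ in the rest of $P_0'$. Join all other vertices of $P_0$ to all of $P_0'$. This satisfies (1) and avoids (T1). An occurrence of (T2) would give a block of $\omega$ in $\mathcal B$. ∎

### 3.3 Proof of Theorem 3.2

**Making the degrees exact.** Halve the mass of every part $P$, and add two new colors $P^0,P^1$ of mass $1/4$. For each arc $Q\to P$, forbid edges from the old part $Q$ to $P^1$. A realization of the enlarged frame that avoids these edges restricts to a realization of the old frame.

Conversely, take a realization of the old frame, and scale down the rows of each kernel so that (1) holds with equality. Extend the kernel by $1$ on $Q\times P^0$ and by $0$ on $Q\times P^1$. Let $Q^0$ and $Q^1$ be copies of $Q$, and give the copies of $q$ the row $1-W(q,\cdot)$. All row and column integrals now equal $1/2$.

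We may therefore assume in Lemma 3.3 that, if $M$ does not halt, there is a realization with this stronger property.

**Recovering the colors.** Choose $t$ so that all masses are multiples of $2^{-t}$. For each part, distribute the vectors of $\mathbb F_2^t$ among its colors in proportion to their masses.

Each part becomes a space of the array. For every part $P$ and every nonzero $a\in\mathbb F_2^t$, add spaces $U,U'$ on the opposite side and a space $V$ on the same side. Forbid the four-cycle through $P,U,V,U'$. Add unused spaces so that both sides have $2^{b-1}$ spaces. The integer $b$ does not depend on $M$.

A *reference* consists of one path $uvu'$ through $U,V,U'$ for every pair $(P,a)$. In a balanced array, references have positive homomorphism density. If the four-cycles are avoided, then for almost every reference the rows of $u$ and $u'$ in $P$ have disjoint supports. Both have integral $1/2$, so they are the indicators of complementary halves of $P$.

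An *orientation* assigns the values $0$ and $1$ to the two ends of each reference path. It gives almost every $p\in P$ a bit $\beta_a(p)$ for each $a$, namely the value of the adjacent end. A *violation* of the orientation is either of the following:

- a vertex whose bits are not of the form $\beta_a=\langle a,\xi\rangle$ for any $\xi\in\mathbb F_2^t$;
- a member of $\mathcal G_M$, with the colors read from the vectors $\xi$.

There are finitely many kinds of violation, and each is specified by edges alone. Forbid every pattern consisting of a reference and one violation for each orientation, where the violations are disjoint outside the reference.

Suppose a balanced array avoids all these patterns. For a fixed reference, the density of such a pattern is a product over the orientations. Hence some reference with complementary halves has an orientation whose violations all have density zero. Almost every $p\in P$ then has a vector $\xi(p)$. Each nonzero linear function of $\xi(p)$ is unbiased, so $\xi(p)$ is uniform. We obtain a realization avoiding $\mathcal G_M$, and $M$ does not halt.

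Conversely, suppose $M$ does not halt. Take a realization with exact degrees, and subdivide its colors to obtain uniform vectors $\xi(p)$. Let each $U,V,U'$ be a uniform copy of $\mathbb F_2$. Join $V$ to $U$ and to $U'$ by equality. Join $p$ to $\langle a,\xi(p)\rangle\in U$ and to $1+\langle a,\xi(p)\rangle\in U'$. Put the constant $1/2$ on all remaining opposite pairs. This balanced array avoids the four-cycles, and every reference has an orientation that recovers the original colors.

**Translation invariance.** Replace the resulting set by all disjoint unions $\bigsqcup_{\tau\in\mathbb F_2^b}(\tau+G_\tau)$, where each $G_\tau$ belongs to the old set. The new set is invariant under translation. An array avoids it if and only if some translate of the array avoids the old set. ∎

## 4 A Certified Turán-Type Bound

Fix $b$ from Theorem 3.2 and put $m=2^{b-1}$. We construct one sharp bound that has a certificate and whose equality cases carry exactly the balanced arrays.

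### 4.1 The Target Graph

Let $F_0$ be the graph with the following vertices, colored by $\mathsf z_1,\dots,\mathsf z_b,\mathsf a,\mathsf t$.

- Color $\mathsf z_k$ induces a four-cycle with sides $\{z_k^0,\bar z_k^0\}$ and $\{z_k^1,\bar z_k^1\}$.
- Color $\mathsf a$ has two vertices $x_\tau,x_\tau'$ with address $\tau$ for each $\tau$ with $\tau_1=0$. It also has a vertex $y$ with address $(1,0,\dots,0)$, joined to every $x_\tau$. A vertex with address $\tau$ is joined to $z_k^{\tau_k}$ and $\bar z_k^{\tau_k}$ for every $k$.
- Color $\mathsf t$ has three vertices and one edge.

There are no other edges.

To make the colors recognizable, fix a graph $J$ with a set $N_r\subseteq V(J)$ for every color $r$, satisfying the following.

- **(J1)** The identity is the only homomorphism $J\to J$.
- **(J2)** The sets $N_r$ are disjoint, and none has a common neighbor in $J$.
- **(J3)** For some $s$, every $J[N_r]$ has clique number at most $s$, and every vertex of $J$ lies in a clique of size $s+5$.

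The random graph $G(q,1/2)$, with fixed disjoint sets of size $\lceil2\log_2q\rceil$, has these properties with probability tending to one. Property (J1) is the theorem that almost all graphs are rigid [8, Chapter 4]. Property (J2) follows from a union bound. Union bounds also give (J3): the sets $N_r$ have clique number $O(\log\log q)$, while every set of at most $\frac12\log_2q$ vertices has a common neighbor.

Let $F$ be obtained from $J\sqcup F_0$ by joining each vertex of color $r$ to $N_r$. Put $n=|V(F)|$.

A vertex $v$ of a graph $G$ has *role* $u\in V(J)$ if some copy of $J$ in $G$, not necessarily induced, has $v$ in position $u$. It has *role* $r$ if it is adjacent to all of $N_r$ in some copy of $J$. Roles persist when vertices or edges are added. In a copy of $F$, each vertex has the role given by its position or its color. Let $n_u$ be the number of vertices of $F$ assigned role $u$ in this way.

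Let $\mathcal K_0$ be the class of graphs in which no vertex has two roles and no triangle has three vertices of role $\mathsf t$. It is defined by a finite family $\mathcal H_0$ of forbidden subgraphs.

Let $\rho$ be the probability that an $n$-tuple is a labeled induced copy of $F$, so that $[F]=n!\,\rho/|\operatorname{Aut}F|$. Define the algebraic numbers
$$\kappa=\max_{0\le x\le1}\bigl(x^{2m}(1-x)+x(1-x)^{2m}\bigr),\qquad c_0=\frac{\kappa}{8^{b+1}(2m)^{2m+1}}\prod_u\Bigl(\frac{n_u}n\Bigr)^{n_u}.$$

### 4.2 The Colored Inequality

Consider graphs in which some vertices are explicitly colored by roles, with no triangle of color $\mathsf t$. Let $\chi_u$ be the density of color $u$, and $\chi_*$ the density of uncolored vertices. An $n$-tuple is a *colored copy* if its entries have the colors prescribed by $F$ and its $F_0$-entries induce $F_0$. Let $\rho'$ be the probability of a colored copy.

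**Lemma 4.1.** *In the flag algebra of these colored graphs, $\rho'\preceq c_0(1-\chi_*)$.*

*Proof.* Within a color of density $\chi$, let $d(v)$ be the density of neighbors of $v$ of that color. Let $1_v$ indicate that $v$ has the color.

In color $\mathsf t$, adjacent vertices have no common neighbor. The probability of the prescribed triple is therefore
$$\mathbb E_v\bigl[1_v\,d(\chi-2d)\bigr]=\chi^3/8-2\,\mathbb E_v\bigl[1_v(d-\chi/4)^2\bigr]\preceq\chi^3/8. \tag{2}$$

In color $\mathsf z_k$, let $1_{vw}$ indicate an edge with both ends of that color. Let $a$ and $a'$ be the densities of vertices of that color adjacent only to $v$ and only to $w$, respectively. Then $aa'\preceq(a+a')^2/4\preceq\chi(a+a')/4$. The probability of the prescribed induced four-cycle is consequently bounded by
$$\mathbb E[1_{vw}\,aa']\preceq\tfrac\chi4\,\mathbb E[1_{vw}(a+a')]\preceq\tfrac\chi2\,\mathbb E_v[1_v\,d(\chi-d)]\preceq\chi^4/8. \tag{3}$$

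Now label a tuple $z$ of $4b$ vertices, and let $1_z$ indicate that it forms the $b$ prescribed colored four-cycles. A vertex of color $\mathsf a$ has *address $\tau$ relative to $z$* if, for every $k$, it is adjacent to $z_k^{\tau_k}$ and not to $z_k^{1-\tau_k}$. Let $\alpha_\tau$ be the density of these vertices, and $d_\tau(y)$ the density of those adjacent to $y$.

Swapping the two sides of a four-cycle preserves $1_z$ and translates the addresses. Averaging over the $2m$ translations and dropping the remaining conditions gives
$$\rho'\preceq\frac{\chi_{\mathsf t}^3}8\prod_{u\in V(J)}\chi_u\cdot\frac1{2m}\,\mathbb E_z[1_z\Psi(z)],$$
where
$$\Psi(z)=\sum_\upsilon\mathbb E_y\Bigl[1_{y\text{ has address }\upsilon}\prod_{\tau\text{ opposite to }\upsilon}d_\tau(y)\bigl(\alpha_\tau-d_\tau(y)\bigr)\Bigr].$$

Put $X=\sum_{\tau_1=0}\alpha_\tau$ and $Y=\sum_{\tau_1=1}\alpha_\tau$. The inequality $d_\tau(\alpha_\tau-d_\tau)\preceq\alpha_\tau^2/4$, followed by rules 4 and 5, gives
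$$\Psi(z)\preceq(2m)^{-2m}\bigl(X^{2m}Y+XY^{2m}\bigr)\preceq(2m)^{-2m}\kappa\,\chi_{\mathsf a}^{2m+1}. \tag{4}$$
Using (3) to bound $\mathbb E_z1_z$, and then rule 4, we obtain
$$\rho'\preceq\frac{\kappa}{8^{b+1}(2m)^{2m+1}}\prod_u\chi_u^{n_u}\preceq c_0(1-\chi_*)^n\preceq c_0(1-\chi_*).\qquad∎$$

### 4.3 Forgetting the Colors

The role of a vertex may have few witnesses, so a flag of bounded size need not reveal it. We infer roles from a labeled sample, and pay for the missed roles with the term $c_0\chi_*$.

**Lemma 4.2.** *The element $f=c_0-\rho$ has a certificate over $\mathcal K_0$.*

*Proof.* In this proof, a *copy* is a labeled induced copy of $F$. Label $n$-tuples $\theta_0,\dots,\theta_t$, where $t$ is chosen below, and let $R$ be their union. Color each further vertex $v$ by its role in $G[R\cup\{v\}]$, if it has one.

This coloring is well defined and has no triangle of color $\mathsf t$. Substituting it into colored expressions respects products and averaging, so Lemma 4.1 applies with $R$ labeled.

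Let $I$ indicate that $\theta_0$ is a copy. Define the following expressions in a vertex $v$:
$$\begin{aligned}
j(v)&=\Pr[\theta_0\text{ is a copy and }v\text{ has no role in }G[R\cup\{v\}]],\\
j_0(v)&=\Pr[\theta_0\text{ is a copy and }v\text{ has no role in }G[\theta_0\cup\{v\}]],\\
p(v)&=\frac1n\sum_{u\in V(F)}\Pr[\text{an }n\text{-tuple with }v\text{ in position }u\text{ is a copy}].
\end{aligned}$$
If $v$ is uncolored, then substituting it for an entry of any $\theta_i$ does not produce a copy. Averaging over the choice of entries gives
$$j\preceq j_0(1-p)^t. \tag{5}$$

For a further $n$-tuple $T$, put
$$\begin{aligned}
\ell&=\Pr[I=1,\ T\text{ is a copy with an uncolored entry}],\\
g&=\Pr[I=1,\ T\text{ is a colored copy but not a copy}].
\end{aligned}$$
The union bound gives $\ell\preceq n\,\mathbb E[pj]$. By uniqueness of roles, a copy whose entries are all colored is a colored copy. Hence $\mathbb E[I\rho']=\rho^2-\ell+g$. Multiplying Lemma 4.1 by $I$ and averaging yields
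$$\rho f\succeq c_0\,\mathbb Ej-\ell+g. \tag{6}$$

Put $\Lambda=\mathbb E[pj_0]$, so that $0\preceq\Lambda\preceq1$. We claim that
$$\rho\Lambda\preceq g+2\ell. \tag{7}$$
The left side is the average, over $u\in V(F)$, of the probability of the following event: $I=1$, two further tuples $T',T''$ are copies, and $T''_u$ has no role in $G[T'\cup\{T''_u\}]$.

Form a tuple $T$ as follows. If $u\in V(J)$, replace $T'_u$ by $T''_u$ in $T'$. Otherwise, combine the $J$-entries of $T'$ with the $F_0$-entries of $T''$. In either case $T$ is not a copy, because a copy would give $T''_u$ a role in $G[T'\cup\{T''_u\}]$. If all entries of $T'$ and $T''$ are colored, then $T$ is a colored copy. This case contributes at most $g$, and the other contributes at most $2\ell$. This proves (7).

As $0<c_0\le1$, we have $g\succeq c_0g\succeq c_0\rho\Lambda-2\ell$. Thus (6) gives
$$\rho f\succeq\mathbb E[j(c_0-3np)]+c_0\rho\Lambda .$$
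Set $K=9n^2/(4c_0)$, so that $c_0-3np+Kp^2$ is a square. Note that $tp(1-p)^t\preceq1-(1-p)^t\preceq1$. Together with (5), these facts give
$$j(c_0-3np)\succeq-Kp^2j\succeq-(K/t)\,pj_0 .$$
Choose $t\ge2K/c_0^2$. Then $\rho f\succeq(c_0^2/2-c_0f)\Lambda$, and therefore
$$c_0f=\rho f+f^2\succeq\bigl(c_0^2/2-c_0f+f^2\bigr)\Lambda=\bigl((f-c_0/2)^2+c_0^2/4\bigr)\Lambda\succeq0.\qquad∎$$

### 4.4 The Extremal Limits

For a machine $M$, let $\mathcal K_M'$ consist of the graphs in $\mathcal K_0$ that contain no configuration of the following form:

- for each $k$, an edge $z_k^0z_k^1$ whose ends have role $\mathsf z_k$;
- a copy of a pattern in $\mathcal P_M$ on vertices of role $\mathsf a$, in which each vertex with address $\tau$ is adjacent to every $z_k^{\tau_k}$.

Given a balanced array $A$, define a graphon $W_A$ with one class of mass $n_u/n$ for each role $u$.

- The classes of $V(J)$ form a blow-up of $J$. The class of a color $r$ is completely joined to the classes of $N_r$.
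- The class $\mathsf z_k$ is balanced complete bipartite, with sides $Z_k^0,Z_k^1$.
- The class $\mathsf t$ is a balanced blow-up of two disjoint edges.
- The class $\mathsf a$ carries the array $A$. Spaces on the same side have equal mass, and the two sides have a ratio attaining $\kappa$. Each $A_\tau$ is completely joined to every $Z_k^{\tau_k}$.

The graphon is zero elsewhere.

**Lemma 4.3.**

*(a) For every balanced array $A$, the graphon $W_A$ is a limit of $\mathcal K_0$ and $\rho(W_A)=c_0$. If $A$ avoids $\mathcal P_M$, then $W_A$ is a limit of $\mathcal K_M'$.*

*(b) If some limit of $\mathcal K_M'$ has $\rho=c_0$, then some balanced array avoids $\mathcal P_M$.*

*Proof.* (a) In a sample from $W_A$, the vertices outside the $J$-classes induce a four-colorable graph. A clique containing one of them therefore has at most $s+4$ vertices. By (J3), every copy of $J$ lies in the $J$-classes. By (J1) and (J2), a vertex can have only the role of its class. So the sample lies in $\mathcal K_0$.

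Any choice of edges $z_k^0z_k^1$ determines the addresses of the array up to translation. Since $\mathcal P_M$ is invariant under translation, the sample almost surely lies in $\mathcal K_M'$ when $A$ avoids $\mathcal P_M$.

Count the copies of $F$ that respect the classes. Each of (2), (3), and (4) is an equality, and the conditions dropped in Lemma 4.1 hold automatically. These copies thus have probability $c_0$. Lemma 4.2 gives the reverse inequality.

(b) Take a sequence in $\mathcal K_M'$ along which $\rho\to c_0$. Color each graph by its roles, and pass to a colored limit $W$. There $c_0=\rho\le\rho'\le c_0$, so the estimates of Lemma 4.1 are tight. In particular, $\chi_{\mathsf a}>0$ and $\mathbb E1_z>0$. Both steps of (4) are equalities for almost every $z$ of positive weight.

For such a tuple $z$, equality forces $X,Y>0$. It also forces the $\alpha_\tau$ on each side to be equal, and $d_\tau(y)=\alpha_\tau/2$ for almost every $y$ of opposite address. Let $A_\tau$ be the color class $\mathsf a$ equipped with the probability density
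$$\alpha_\tau^{-1}\prod_kW(v,z_k^{\tau_k})\bigl(1-W(v,z_k^{1-\tau_k})\bigr).$$
With the kernels given by $W$, these spaces form a balanced array. The configurations excluded from $\mathcal K_M'$ have density zero. Hence, for almost every such $z$, the array avoids $\mathcal P_M$. ∎

## 5 Undecidability for a Fixed Bound

**Theorem 5.1.** *There are a graph $F$, a real algebraic number $c$, a finite family $\mathcal H_0$, an integer $N_0$, and an algorithm computing from each Turing machine $M$ a finite family $\mathcal H_M$, such that the following hold.*

*(a) Every $\mathcal H_0$-free graph is $\mathcal H_M$-free, and every $\mathcal H_M$-free graph becomes $\mathcal H_0$-free after the deletion of at most one edge. Moreover, $\pi(F;\mathcal H_M)=c$.*

*(b) For every $\varepsilon>0$, the element $c+\varepsilon-[F]$ has a certificate of host size $N_0$ over the $\mathcal H_M$-free graphs.*

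*(c) The element $c-[F]$ has a certificate over the $\mathcal H_M$-free graphs if and only if $M$ halts.*

*Proof.* Take $F$, $\mathcal H_0$, and $f=c_0-\rho$ from Section 4, and put $c=n!\,c_0/|\operatorname{Aut}F|$. Let $\mathcal K_M''$ consist of the graphs that lie in $\mathcal K_M'$ after the deletion of at most one edge. Define
$$\mathcal K_M=\mathcal K_0\cup\mathcal K_M''.$$

All these classes are closed under subgraphs. We can compute $w$ such that non-membership in $\mathcal K_0$, or in $\mathcal K_M'$, always has a witnessing subgraph on at most $w$ vertices. For a graph outside $\mathcal K_M''$, take one witness against $\mathcal K_M'$ and, for each of its edges, another witness avoiding that edge. Their union is outside $\mathcal K_M''$. Thus non-membership in $\mathcal K_M$ has a witness on at most $w^3+2w$ vertices. Let $\mathcal H_M$ consist of all non-members up to this size.

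(a) The first assertion follows from the definition. It implies that $\mathcal K_M$ and $\mathcal K_0$ have the same limits. Lemmas 4.2 and 4.3(a), applied to the constant array $1/2$, give the Turán density.

(b) Apply Lemma 2.3 to the certificate of Lemma 4.2, obtaining $f+CD\succeq0$. Neither $C$ nor $D$ depends on $M$. Deleting one edge cannot destroy two vertex-disjoint witnesses, so $D^2=0$ over $\mathcal K_M$. Consequently,
$$f+\varepsilon=(f+CD)+\varepsilon\Bigl(1-\frac{CD}{2\varepsilon}\Bigr)^2 .$$
The host size of this certificate is independent of $M$ and $\varepsilon$.

(c) Suppose $M$ halts. By Theorem 3.2 and Lemmas 4.2 and 4.3(b), $f$ is positive at every limit of $\mathcal K_M'$. These are also the limits of $\mathcal K_M''$. Lemma 2.4 now gives a certificate over $\mathcal K_M$.

Suppose $M$ does not halt, and let $A$ be a balanced array avoiding $\mathcal P_M$. Obtain $W_\varepsilon$ from $W_A$ by putting density $\varepsilon$ inside one of the four independent sets of the class $\mathsf t$.

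For any graphon with degree function $d$, a labeled triple has exactly one prescribed edge with probability
$$\tfrac18-2\,\mathbb E(d-\tfrac14)^2+t(K_3),$$
where $t(K_3)$ is the triangle density. In the normalized class $\mathsf t$, the perturbation makes the squared term $O(\varepsilon^2)$ and the triangle density $3\varepsilon/64$. Counting the copies of $F$ that respect the classes gives
$$f(W_\varepsilon)\le-\tfrac38c_0\,\varepsilon+O(\varepsilon^2). \tag{8}$$

For fixed $N$, a sample $G(N,W_\varepsilon)$ contains two or more new edges with probability $O(\varepsilon^2)$. Otherwise it almost surely lies in $\mathcal K_M''$, by Lemma 4.3(a). If $f$ had a certificate over $\mathcal K_M$, Lemma 2.3 would therefore give $f(W_\varepsilon)\ge-O(\varepsilon^2)$. This contradicts (8). ∎

**Remark 5.2 (Relation to the ensemble semantics).** The ensemble order of [9] depends on a forbidden family only through its unlabeled limits. By (a), all the families $\mathcal H_M$ define the same ensemble order at every flag type.

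In that semantics, the bound follows from Lemma 4.2 and the inference from $D^2=0$ to $D=0$. Theorem 5.1 shows that it is undecidable whether this one inference can be avoided by using a larger certificate.

## 6 Undecidability for a Fixed Forbidden Family

Theorem 5.1 uses an exceptional edge that no limit detects. If the inequality is allowed to vary, no such feature of the class is needed.

**Theorem 6.1.** *Let $\mathcal H$ be a finite family of non-bipartite graphs, possibly empty. From each Turing machine $M$ one can compute a rational linear combination $f_M$ of graphs whose minimum over the limits of $\mathcal H$-free graphs is zero, with the following properties. If $M$ halts, then $f_M$ has a rational certificate over the $\mathcal H$-free graphs. Otherwise it has no certificate, even with real coefficients.*

*Proof.* A *bowtie* consists of two odd cycles of equal length sharing one vertex, its *center*. Let $\sigma$ be a disjoint union of $2m+3$ bowties. Choose their cycle lengths to be distinct, at least five, and greater than the order of every member of $\mathcal H$. Index the centers by the $2m$ addresses and three further symbols $1,2,3$.

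Let $1_\theta$ indicate that a tuple $\theta$ induces $\sigma$, and put $s=\mathbb E1_\theta$. Let $A_i(\theta)$ consist of the vertices whose only neighbor in $\theta$ is the center $i$. Write $\alpha_i$ for its density, and $d_i(v)$ for the density of neighbors of $v$ in it. Put
$$\lambda=\frac1{|V(\sigma)|+2m+4},\qquad s_0=|\operatorname{Aut}\sigma|\,\lambda^{|V(\sigma)|}.$$

For a pattern $P$, let $t_P(\theta)$ be the probability that a tuple contains all edges of $P$ and has each entry in the prescribed set $A_\tau(\theta)$. Define
$$g=(s-s_0)^2+\mathbb E_\theta\,1_\theta\Bigl(\sum_\tau(\alpha_\tau-\lambda)^2+\sum_{(\tau,\upsilon)\text{ opposite}}\mathbb E_v\bigl[1_{v\in A_\upsilon}(d_\tau(v)-\alpha_\tau/2)^2\bigr]+\sum_{P\in\mathcal P_M}t_P\Bigr).$$
For $k=1,2,3$, put $y_k=s_0^{-1}\,\mathbb E_\theta[1_\theta(\alpha_k-\lambda)]$. The Motzkin form
$$\mu(y)=y_1^4y_2^2+y_1^2y_2^4+y_3^6-3y_1^2y_2^2y_3^2$$
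is non-negative but is not a sum of squares of polynomials; see [15]. Set
$$f_M=s\,\bigl(g+\mu(y)\bigr).$$
This element is non-negative at every graphon and vanishes at the zero graphon.

**If $M$ halts.** A graphon with $g=0$ has $s>0$. As in Lemma 4.3(b), almost every $\theta$ of positive weight would then yield a balanced array avoiding $\mathcal P_M$. This is impossible by Theorem 3.2. Hence $g+\mu(y)$ is positive at every graphon. By the proof of Lemma 2.2, it is a non-negative rational combination of graphs, and so is its product with $s$.

**If $M$ does not halt.** Take a balanced array avoiding $\mathcal P_M$. For small $\xi\in\mathbb R^3$, build a graphon $W_\xi$ from the following pieces:

- a blow-up of $\sigma$ with classes of mass $\lambda$;
- the array, with each space of mass $\lambda$ and joined to the class of its center;
- three independent classes of masses $\lambda+\xi_k$, each joined to the class of its center;
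- an isolated class of mass $\lambda-\xi_1-\xi_2-\xi_3$.

The array and its centers form a bipartite graph. After each class of $\sigma$ is collapsed to a vertex, the only odd cycles are therefore the cycles of $\sigma$. It follows that the samples are $\mathcal H$-free.

Since $\sigma$ has no twins, an induced copy of it meets each collapsed class at most once. Every such copy is therefore a transversal of the blow-up of $\sigma$. Thus $s=s_0$, $g=0$, and $y=\xi$ at $W_\xi$, so that
$$f_M(W_\xi)=s_0\,\mu(\xi).$$

Suppose $f_M$ is a sum of terms $\mathbb E_w\,u(w)^2$. Condition on the classes containing the vertices $w$, on their positions within these classes, and on the graph they induce. Then $u(w)$ is a polynomial in $\xi$ of bounded degree with bounded coefficients. An average of squares of such polynomials has a positive semidefinite Gram matrix, so it is a sum of squares. We obtain a finite identity
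$$s_0\,\mu(\xi)=\sum_i\ell_i(\xi)\,q_i(\xi),$$
where each $q_i$ is a sum of squares and each $\ell_i$ is a product of class masses. In particular, $\ell_i(0)>0$.

Let $e$ be the least degree of a monomial occurring in any $q_i$. The degree-$e$ part of each $q_i$ is a sum of squares, so these parts cannot cancel. Hence $e=6$ and $\mu$ is a sum of squares, a contradiction. ∎

**Corollary 6.2.** *In each of the settings of Theorems 5.1 and 6.1, the existence of a certificate is $\Sigma^0_1$-complete. No computable function of the input bounds the least host size of a certificate among the inputs that have one.*

*Proof.* For fixed $N$, the existence of a certificate is a first-order statement about the real numbers with algebraic parameters. It is decidable by Tarski's theorem. The existence of some $N$ is therefore in $\Sigma^0_1$, and the two theorems reduce the halting problem to it. A computable bound on $N$ would decide the halting problem. ∎

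## 7 Open Questions

**Does one forbidden graph suffice for a single target?** The tactic of [9] takes one target, one forbidden graph, and a rational bound. Theorem 5.1 uses a finite family and an algebraic bound, while Theorem 6.1 uses a linear combination of targets. Neither settles the existence of certificates in that most restricted format.

**Which fixed targets are decidable?** Our graph $F$ is very large, and we have not tried to reduce it. Its family of extremal limits is rich enough to carry arbitrary balanced arrays. It would be interesting to know how small a target with an undecidable certificate problem can be.

**What happens in stronger proof systems?** Our results concern the certificates of Definition 2.1. The obstruction in Section 5 disappears if one may infer $D=0$ from $D^2=0$, and the Motzkin form becomes a sum of squares if denominators are allowed. Our reductions do not settle provability in systems with both features.

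## 8 Related Work

**Undecidability of density inequalities.** Hatami and Norine [7] proved that the validity of linear inequalities between homomorphism densities is undecidable. Blekherman, Raymond, and Wei [3] extended this to weighted graphs. Li and Liu [10] prove undecidability and incompleteness results for hypergraph Turán densities. These results concern which inequalities hold. In our instances, the inequality and its sharpness are known in advance.

**Inequalities without certificates.** Transferring a non-negative polynomial that is not a sum of squares to graph densities, as in Section 6, goes back to [7]. The comparison of lowest-degree terms is standard in real algebraic geometry. Blekherman, Raymond, Singh, and Thomas [2] give simple density inequalities without sum-of-squares proofs. Falgas-Ravry and Vaughan [6] discuss barriers to exact flag-algebra bounds. In polynomial optimization, Vargas [16] proved that deciding finite convergence of Lasserre hierarchies is NP-hard.

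**Exact certificates and stability.** Pikhurko, Sliačan, and Tyros [13] derive strong forms of stability from exact certificates. Adding one edge to an extremal construction, as we do in Section 5, is the test in their characterization of perfectly stable Turán problems. Bodnár et al. [4] obtain exact certificates for 36 of the 78 inducibility problems on six vertices, and report small gaps from conjectured values in 12 more. Such cases are where the choice of host size becomes a practical question.

**Encoding structure in graph limits.** Parts of geometrically decreasing mass, identified through auxiliary parts, are a familiar device in the theory of finitely forcible graphons; see Cooper, Král', and Martins [5]. Section 3 uses this device under tighter restrictions, since its only constraints are constant degrees and forbidden subgraphs.

## 9 Conclusion

No algorithm decides whether a valid, sharp density inequality has a flag-algebra certificate, and no computable rule says how far to search. This holds for one fixed Turán-type bound as the finite forbidden family varies, and for rational linear inequalities over any fixed finite family of non-bipartite graphs. In the first setting, every instance has the same ensemble semantics and the same extremal limits. The undecidability comes entirely from configurations of density zero, which have no effect on the bound but which a certificate must account for.
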